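# Tyler's iteration and the flip-flop algorithm: a sharp contraction inequality, global convergence and logarithmic iteration counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many iterations Tyler's algorithm and the flip-flop algorithm need to compute robust and Kronecker-structured covariance estimators. The best known bounds grow linearly with the dimension. We reduce this dependence to a logarithm. The main tool is a sharp inequality: a bistochastic positive map contracts the excess Frobenius condition number by a factor equal to its second singular value. It follows that, on elliptical data, Tyler's algorithm reaches accuracy $\delta$ in $O(\log(n/\delta))$ iterations whatever the shape matrix. For matrix normal data, flip-flop needs logarithmically many iterations at the optimal sample threshold, and its dependence on the condition number is tight for square matrices. A separate argument treats tensors of any fixed order. The inequality also answers a question of Kwok, Lau and Ramachandran on alternating operator scaling.

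## 1. Introduction

Many covariance estimators have no closed form and are computed by fixed-point iterations. Tyler's algorithm [1] estimates the shape of heavy-tailed data. It also computes the radial isotropic position used in robust subspace recovery [2]. The flip-flop algorithm [3] fits a Kronecker product covariance to matrix or tensor data. Both are closely related to operator scaling [4], and both usually stop after a few iterations.

Existing theory does not account for this speed. For $n$ elliptical samples in dimension $p$, with shape $\Sigma$ of trace $p$, Franks and Moitra [5] proved that Tyler's algorithm reaches accuracy $\delta$ in
$$O\big(p+|\log\det\Sigma|+\log(1/\delta)\big)$$
iterations. Lau and Ramachandran [6] obtained the same bound at the optimal threshold $n\gtrsim p$. For flip-flop with a fixed number of factors, Franks, Oliveira, Ramachandran and Walter [7] proved the bound
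$$O\big(p\,(1+\log\kappa)+\log(1/\delta)\big),$$
where $p$ is the largest factor dimension and $\kappa$ is the condition number. He and Cheng [8] lowered the sample threshold of the estimator, but did not analyze the algorithm. The factor $p$ in these bounds is the time allowed for entering a small region where the likelihood is strongly geodesically convex. A related question was left open by Kwok, Lau and Ramachandran [9, after Corollary 1.6]: under a spectral gap assumption, is alternating operator scaling as fast as the gradient flow?

Other analyses cover different regimes. Linearization gives the asymptotic rate [10, 11], but not the time needed to approach the solution. Hilbert's metric gives global contraction when every nonzero positive semidefinite matrix has a positive definite image [12]. This fails for Tyler's algorithm, and for flip-flop with few samples. For nonnegative matrices, K. He [13] recently related global Sinkhorn convergence to spectral gaps through vertex expansion. Our subject is the noncommutative case, where the eigenvectors of the iterates move.

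Our aims are *(i)* to control these iterations globally by the spectrum of their linearization at the solution, and *(ii)* to deduce their complexity on random data. The contributions are as follows.

- A contraction inequality for positive maps, with the best possible constant. It gives explicit linear convergence from every initialization whenever the estimator is unique.
- An $O(\log(n/\delta))$ iteration bound for Tyler's algorithm that does not depend on $\Sigma$, together with the exact order of its local rate.
- An $O(\log(p\kappa/\delta))$ iteration bound for flip-flop. For matrices, it holds at the optimal sample threshold and comes with a lower bound. For tensors of fixed order, it holds under a sample condition weaker than that of [7], up to constants.
- A positive answer to the question of [9], and a global rate for the parameter-expanded EM algorithm in Student models.

The proofs are gathered in the supplementary materials that follow the references.

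## 2. Alternating covariance iterations

This section puts the two-factor algorithms in a common form. We first describe the models, and then introduce the coordinates and error measures used in the analysis.

### 2.1. Statistical models

Let $\mathcal S_p$ be the space of real symmetric $p\times p$ matrices. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\kappa(\cdot)$ for the condition number. The letters $c$ and $C$ denote positive universal constants.

A *block space* is a space $\mathcal E=\bigoplus_j\mathcal S_{p_j}$ of block-diagonal matrices with a trace $\tau(U)=\sum_j\omega_j\operatorname{tr}U_j$, where $\omega_j>0$ and $\tau(I)=1$. We set
$$\langle U,V\rangle=\tau(UV),\qquad \|U\|_\tau^2=\tau(U^2),\qquad N(\mathcal E)=1/\min_j\omega_j .$$
Unless stated otherwise, $\mathcal S_p$ carries $\tau=\operatorname{tr}/p$ and $\mathbb R^n$ carries the uniform average. A linear map is *positive* if it preserves positive semidefiniteness. Adjoints and singular values refer to the inner products above.

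**Definition 1 (Alternating iteration).** Let $\Psi:\mathcal E_0\to\mathcal E_1$ be a positive map between block spaces, with $\Psi(I)\succ0$ and $\Psi^*(I)\succ0$. Given $P_0\succ0$, its alternating iteration is
$$Q_t=\Psi(P_t)^{-1},\qquad P_{t+1}=\Psi^*(Q_t)^{-1}.\tag{1}$$
A *solution* is a positive definite pair $(\widehat P,\widehat Q)$ with $\Psi(\widehat P)=\widehat Q^{-1}$ and $\Psi^*(\widehat Q)=\widehat P^{-1}$.

Table 1 gives the two main examples. In the first, $\Sigma_t=P_t^{-1}$ follows Tyler's recursion
$$\Sigma_{t+1}=\frac pn\sum_{i=1}^n\frac{x_ix_i^\top}{x_i^\top\Sigma_t^{-1}x_i}.$$
In the second, $P_t$ and $Q_t$ are the flip-flop estimates of the two precision factors.

| algorithm | data | $\mathcal E_0,\ \mathcal E_1$ | $\Psi(P)$ | $\Psi^*(Q)$ |
|---|---|---|---|---|
| Tyler | $x_i\in\mathbb R^p$ | $\mathcal S_p,\ \mathbb R^n$ | $(x_i^\top Px_i/p)_{i\le n}$ | $\frac1n\sum_iQ_ix_ix_i^\top$ |
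| flip-flop | $X_i\in\mathbb R^{p\times q}$ | $\mathcal S_p,\ \mathcal S_q$ | $\frac1{np}\sum_iX_i^\top PX_i$ | $\frac1{nq}\sum_iX_iQX_i^\top$ |

*Table 1: Two instances of Definition 1.*

### 2.2. Whitening and error measures

Suppose that a solution exists, and define
$$\Phi(U)=\widehat Q^{1/2}\,\Psi(\widehat P^{1/2}U\widehat P^{1/2})\,\widehat Q^{1/2}.$$
This map is *bistochastic*: it is positive, $\Phi(I)=I$ and $\Phi^*(I)=I$. The whitened iterates $U_t=\widehat P^{-1/2}P_t\widehat P^{-1/2}$ and $W_t=\widehat Q^{-1/2}Q_t\widehat Q^{-1/2}$ satisfy
$$W_t=\Phi(U_t)^{-1},\qquad U_{t+1}=\Phi^*(W_t)^{-1}.$$
In particular, $\kappa(U_{t+1})\le\kappa(W_t)\le\kappa(U_t)$. The second singular value of $\Phi$, which is also that of $\Phi^*$, is
$$\lambda=\max\{\|\Phi(H)\|_\tau:\ \tau(H)=0,\ \|H\|_\tau\le1\}\in[0,1].$$
The Jacobian of $U_t\mapsto U_{t+1}$ at $I$ is $\Phi^*\Phi$. Hence $\lambda^2$ is the local convergence rate modulo scale.

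For $U\succ0$ in $\mathcal E$, we use two scale-invariant quantities:
$$\operatorname{err}(U)=\sqrt{N(\mathcal E)}\,\|\log U-\tau(\log U)I\|_\tau,\qquad \Delta(U)=\|U\|_\tau\|U^{-1}\|_\tau-1 .$$
On $\mathcal S_p$, $\operatorname{err}(U_t)$ is the affine-invariant distance between $P_t$ and $\widehat P$, both normalized to determinant one. In every block space, $\log\kappa(U)\le2\operatorname{err}(U)$.

The quantity $\Delta$ is the excess of the normalized Frobenius condition number over its minimum. It vanishes exactly on multiples of $I$, and $\Delta(U^{-1})=\Delta(U)$.

## 3. Contraction inequality and convergence analysis

The results of this section are deterministic. We state the contraction inequality, deduce global convergence, and show how to bound $\lambda$.

### 3.1. Contraction of the Frobenius condition number

Inversion, the only nonlinear operation in (1), leaves $\Delta$ unchanged. It therefore suffices to understand the linear step, which is the purpose of Proposition 1.

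**Proposition 1 (Contraction inequality).** *Let $\Phi$ be a bistochastic map between block spaces, with second singular value $\lambda$. For every $U\succ0$,*
$$\Delta(\Phi(U))\le\lambda\,\Delta(U).$$
*For each $\lambda\in(0,1)$, there is such a map for which the factor $\lambda$ cannot be decreased.*

*Proof.* See Section S1. ∎

### 3.2. Global convergence

Applying Proposition 1 twice per iteration gives a bound that holds from the first step.

**Proposition 2 (Global linear convergence).** *Suppose that (1) has a solution. For every $P_0\succ0$ and $t\ge0$,*
$$\operatorname{err}(U_t)^2\le\tfrac12N(\mathcal E_0)\,\kappa(U_0)\,\lambda^{2t},\qquad \operatorname{err}(W_t)^2\le\tfrac12N(\mathcal E_1)\,\kappa(U_0)\,\lambda^{2t+1}.$$
*Moreover, $\lambda<1$ if and only if the solution is unique up to the rescalings $(\alpha\widehat P,\widehat Q/\alpha)$, $\alpha>0$.*

*Proof.* See Section S2. ∎

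**Remark 1.** Accuracy $\delta$ is thus reached as soon as
$$t\ge\frac{\log\kappa(U_0)+\log N(\mathcal E_0)+2\log(1/\delta)}{\log(1/\lambda^2)}.$$
In the example of Section S1, $\kappa(U_t)-1=\lambda^{2t}(\kappa(U_0)-1)$. The coefficient of $\log\kappa(U_0)$ is therefore optimal, and that of $\log(1/\delta)$ is optimal within a factor two.

To use this result, we need to bound $\lambda$ through the original map. The next statement is a variant of the stability lemmas of [5, 9]. Here $\sigma_2$ denotes the second singular value.

**Proposition 3 (Spectral bound at the solution).** *Every solution satisfies*
$$\lambda\le\kappa(\widehat P)\,\kappa(\widehat Q)\,\frac{\sigma_2(\Psi)}{\tau(\Psi(I))},\qquad \kappa(\widehat Q)\le\kappa(\widehat P)\,\kappa(\Psi(I)).$$

*Proof.* See Section S2. ∎

## 4. Performance analysis

We now turn to random data. Elliptical vectors, Gaussian matrices and Gaussian tensors are considered in turn.

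### 4.1. Tyler's algorithm

Let $x_i=r_i\Sigma^{1/2}v_i$ for $i\le n$, where the $v_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. The nonzero scalars $r_i$ are arbitrary. Fix a deterministic initialization $P_0\succ0$, such as the identity, and let $\kappa=\kappa(\Sigma^{1/2}P_0\Sigma^{1/2})$.

**Proposition 4 (Complexity of Tyler's algorithm).** *There are universal constants $c,C>0$ with the following property. Suppose that $\theta:=C(1/p+p/n)\le1/2$. With probability at least $1-Ce^{-cp}-C/n$, Tyler's estimator exists and is unique up to scale,*
$$\max\Big\{\frac2{p+2},\frac{p-1}{n-1}\Big\}\le\lambda^2\le\theta,$$
*and, for all $t\ge1$,*
$$\operatorname{err}(U_t)^2\le p\,\min\{\kappa,n^6\}\,\theta^{t-1}.$$

*Proof.* See Section S3. ∎

Whatever $\Sigma$, accuracy $\delta$ is reached once
$$t\ge1+\frac{7\log n+2\log(1/\delta)}{\log(1/\theta)}.$$
For example, if $n=p^{1+\alpha}$ and $\delta=p^{-\beta}$ with $\alpha,\beta>0$ fixed, the number of iterations stays bounded as $p\to\infty$.

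**Remark 2.** The proof of [6, Theorem 1.2] shows that $\lambda\le1-c$ with probability $1-e^{-cn}$ whenever $n\ge Cp$. Proposition 2 therefore also gives $O(\log(p\kappa/\delta))$ iterations under exactly the hypotheses of [6], with the same probability.

### 4.2. Flip-flop for the matrix normal model

Let $X_i=\Sigma_1^{1/2}Z_i\Sigma_2^{1/2}$ for $i\le n$, where the $Z_i$ are independent $p\times q$ standard Gaussian matrices and $p\ge q\ge2$. Given $P_0$, let $\kappa=\kappa(\Sigma_1^{1/2}P_0\Sigma_1^{1/2})$. The maximum likelihood estimator (MLE) does not exist when $nq<p$, so the sample condition below is optimal up to its constant.

**Proposition 5 (Complexity of matrix flip-flop).** *There are universal constants $c,C>0$ with the following property. Suppose that $\theta:=Cp/(nq)\le1/2$. With probability at least $1-Ce^{-cp}$, the MLE exists, is unique, and, for all $P_0\succ0$ and $t\ge0$,*
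$$\max\{\operatorname{err}(U_t)^2,\operatorname{err}(W_t)^2\}\le p\,\kappa\,\theta^t .$$

*Proof.* See Section S4. ∎

Unlike Tyler's algorithm, flip-flop cannot avoid a dependence on $\kappa$.

**Proposition 6 (Lower bound for matrix flip-flop).** *Suppose in addition that $n<q$, $P_0=I$ and $\Sigma_1=I+(\kappa-1)vv^\top$ for a unit vector $v$. On the event of Proposition 5, $\kappa(U_t)\ge\frac12\kappa\,n^{-2t}$ for all $t\ge0$.*

*Proof.* See Section S4. ∎

In this example, let $p=q>n$, with $n$ above a universal constant and $\kappa\ge p^2$. The two propositions show that $\Theta(\log\kappa/\log n)$ iterations are necessary and sufficient to reach $\operatorname{err}(U_t)\le1$.

### 4.3. Flip-flop for the tensor normal model

Let $X_1,\dots,X_n$ be independent with law $\mathcal N(0,\Sigma_1\otimes\dots\otimes\Sigma_k)$. The factor dimensions are $p_1\ge\dots\ge p_k\ge2$, and $D=\prod_ap_a$. Write $X_i^{[a]}$ for the $p_a\times(D/p_a)$ unfolding of $X_i$. A *sweep* of flip-flop performs, for $a=1,\dots,k$ in turn,
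$$P_a\leftarrow\Psi_a(P)^{-1},\qquad \Psi_a(P)=\frac{p_a}{nD}\sum_{i=1}^nX_i^{[a]}\Big(\bigotimes_{b\ne a}P_b\Big)X_i^{[a]\top}.$$
Let $P_{a,t}$ be the factors after $t$ sweeps, and let $\kappa=\prod_a\kappa(\Sigma_a^{1/2}P_{a,0}\Sigma_a^{1/2})$.

For $k\ge3$, this iteration is not of the form (1). We show instead that, along the trajectory, the likelihood controls the condition numbers of the factors with no loss in the dimension.

**Proposition 7 (Complexity of tensor flip-flop).** *For each $k\ge2$, there is a constant $C_k$ with the following property. Suppose that $\theta:=C_k\,p_1^2p_2/(nD)\le1/2$. With probability at least $1-e^{-p_1p_2}$, the MLE $\widehat P_1\otimes\dots\otimes\widehat P_k$ of the precision matrix exists and is unique, and for every initialization there is $t_0\le C_k(1+\log\kappa)$ such that*
$$\max_a\ \operatorname{err}\big(\widehat P_a^{-1/2}P_{a,t}\widehat P_a^{-1/2}\big)^2\le36\,p_1\,\theta^{t-t_0}\qquad(t\ge t_0).$$

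*Proof.* See Section S5. ∎

**Remark 3.** The corresponding result of [7] assumes $nD\gtrsim k^2p_1^3$ and selects the modes greedily. Its constants are polynomial in $k$ and ours are not, so the improvement concerns fixed $k$. For $k\ge3$, the range $p_1^2\lesssim nD\lesssim p_1^2p_2$, where the MLE is accurate by [8], is not covered here.

## 5. Operator scaling and Student models

This section gives two further consequences of Proposition 2. The first answers the question of [9]. The second concerns models in which the scale is estimated along with the shape.

### 5.1. Alternating operator scaling

Let $A_1,\dots,A_n\in\mathbb R^{p\times q}$ with $2\le p\le q$, and let $s=\sum_i\|A_i\|_F^2$. The tuple is *$\varepsilon$-nearly doubly balanced* if
$$\Big\|\frac ps\sum_iA_iA_i^\top-I\Big\|\le\varepsilon,\qquad\Big\|\frac qs\sum_iA_i^\top A_i-I\Big\|\le\varepsilon .$$
The alternating algorithm multiplies the tuple on the right and on the left in turn, each time making one of these two errors zero.

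**Assumption 1 ([9]).** The tuple is $\varepsilon$-nearly doubly balanced, the matrix $\sum_iA_i\otimes A_i$ has second singular value at most $(1-\gamma)s/\sqrt{pq}$, and $\gamma^2\ge C\varepsilon\log p$ for a sufficiently large $C$.

Under this assumption, the gradient flow reaches a $\delta$-nearly doubly balanced tuple in time $O(\gamma^{-1}\log(p/\delta))$ [9, Theorem 1.5]. The discretization given in [9] costs an additional factor $(p+q)^2$. The alternating algorithm needs no such factor.

**Proposition 8 (Rate of alternating operator scaling).** *Under Assumption 1, for every $\delta\in(0,1)$, the alternating algorithm reaches a $\delta$-nearly doubly balanced tuple in $O(\gamma^{-1}\log(p/\delta))$ iterations.*

*Proof.* See Section S6. ∎

### 5.2. Parameter-expanded EM

Given positive semidefinite $S_1,\dots,S_n\in\mathcal S_p$, an integer $m\ge1$ and $\nu>0$, consider the equation
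$$G=\frac1{nm}\sum_{i=1}^nw_i(G)S_i,\qquad w_i(G)=\frac{\nu+mp}{\nu+\operatorname{tr}(G^{-1}S_i)}.\tag{2}$$
For $m=1$ and $S_i=x_ix_i^\top$, this is the likelihood equation of the centered Student distribution. For $m>p$ and $S_i\succ0$, it is that of the $t$-Wishart distribution, and it then has exactly one positive definite solution [14, Proposition 4]. Dividing by the sum of the weights, as in [15], gives the parameter-expanded EM iteration [16]
$$G_{t+1}=\frac{\sum_iw_i(G_t)S_i}{m\sum_iw_i(G_t)}.\tag{3}$$

**Proposition 9 (Global rate of parameter-expanded EM).** *Suppose that (2) has exactly one solution $\widehat G\succ0$. Then (3) is an instance of Definition 1 with $\lambda<1$. For every $G_0\succ0$, the distances $d_t=\|\log(\widehat G^{-1/2}G_t\widehat G^{-1/2})\|$ satisfy*
$$d_t\le\sqrt{\frac{2(mp+\nu)}{\min\{m,\nu\}}}\;e^{d_0}\,\lambda^t .$$

*Proof.* See Section S6. ∎

## Supplementary materials

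### S1. Proof of Proposition 1

We first recall the inequalities of Kadison and Choi [17, Chapter 2]:
$$\Phi(H)^2\preceq\Phi(H^2),\qquad\Phi(H)^{-1}\preceq\Phi(H^{-1})\quad\text{if }H\succ0.\tag{4}$$
To verify them in our setting, write the spectral decomposition $H=\sum_jh_j\Pi_j$ and take Schur complements in the positive semidefinite matrices
$$\sum_j\begin{pmatrix}h_j^2&h_j\\h_j&1\end{pmatrix}\otimes\Phi(\Pi_j),\qquad\sum_j\begin{pmatrix}h_j&1\\1&h_j^{-1}\end{pmatrix}\otimes\Phi(\Pi_j).$$
Since $\Phi$ preserves $\tau$, the first inequality gives $\lambda\le1$. Splitting $H$ into its scalar and traceless parts gives
$$\|\Phi(H)\|_\tau^2\le(1-\lambda^2)\tau(H)^2+\lambda^2\|H\|_\tau^2.\tag{5}$$

Normalize $\tau(U)=1$ and set
$$A=\Phi(U),\qquad B=\Phi(U^{-1}),\qquad R=B-A^{-1}\succeq0,$$
$$V=1+\Delta(U),\quad V'=1+\Delta(A),\quad s=\|U-I\|_\tau,\quad z=\|A-I\|_\tau\le\lambda s,$$
$$w=\tau(U^{-1})-1,\qquad r=\langle A,R\rangle=\langle A,B\rangle-1\ge0 .$$
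If $z=0$, then $\Delta(A)=0$. We may thus assume $z>0$, which implies $\lambda,s,w>0$.

**Step 1: the gain from $R$.** Define
$$g(r,z)=r^2+\frac{2r^2}{r+z^2(r+2)}.$$
This function increases with $r\ge0$ and is nonincreasing in $z>0$. We claim that
$$V'^2\le\|A\|_\tau^2\|B\|_\tau^2-g(r,z).\tag{6}$$
If $r=0$, then $R=0$ because $A\succ0$, and (6) is an equality.

Otherwise, let $m=\tau(R)$. For every real $x$, we have $x^2A-2xI+A^{-1}\succeq0$. Pairing with $R$ and taking $x=m/r$ gives $\langle A^{-1},R\rangle\ge m^2/r$. Moreover, $r-m=\langle A-I,R-mI\rangle$, so $\|R\|_\tau^2\ge m^2+(r-m)^2/z^2$. Therefore
$$\|B\|_\tau^2-\|A^{-1}\|_\tau^2=\|R\|_\tau^2+2\langle A^{-1},R\rangle\ge\frac{r+2}{r}m^2+\frac{(r-m)^2}{z^2}\ge\frac{r^2}{\frac r{r+2}+z^2},$$
where the last step is the Cauchy–Schwarz inequality. After multiplication by $\|A\|_\tau^2=1+z^2$, the right-hand side equals $g(r,z)$. This proves (6).

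**Step 2: comparison of Gram matrices.** Let $\Gamma_0$ and $\Gamma$ be the Gram matrices of $(U,U^{-1})$ and $(A,B)$, and let $\mu=(1,1+w)^\top$. By (5),
$$\Gamma\preceq\widetilde\Gamma:=\lambda^2\Gamma_0+(1-\lambda^2)\mu\mu^\top .$$
The off-diagonal entries are $\Gamma_{12}=1+r$ and $\widetilde\Gamma_{12}=1+\tilde r$, where $\tilde r=(1-\lambda^2)w$.

The matrix $\Gamma_0-\mu\mu^\top$ is the Gram matrix of the traceless parts, so its determinant is nonnegative. This means that $\mu^\top\operatorname{adj}(\Gamma_0)\mu\le\det\Gamma_0=V^2-1$. Hence
$$\det\widetilde\Gamma=\lambda^4\det\Gamma_0+\lambda^2(1-\lambda^2)\,\mu^\top\operatorname{adj}(\Gamma_0)\mu\le\lambda^2(V^2-1).$$

Define an increasing function $h$ by $h(0)=0$ and
$$\frac1{h(x)}=\frac1x+\frac1{\lambda^2s^2(x+2)}\qquad(x>0).$$
Then $g(x,\lambda s)=x^2+2x-2h(x)$. Since $z\le\lambda s$, inequality (6) gives
$$V'^2\le\Gamma_{11}\Gamma_{22}-g(r,\lambda s)=1+\det\Gamma+2h(r).$$
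We can replace $(\Gamma,r)$ by $(\widetilde\Gamma,\tilde r)$ in this bound. If $r\ge\tilde r$, use the first expression and $\Gamma_{ii}\le\widetilde\Gamma_{ii}$. If $r\le\tilde r$, use the second and $\det\Gamma\le\det\widetilde\Gamma$. In both cases,
$$V'^2\le1+\lambda^2(V^2-1)+2h(\tilde r).\tag{7}$$

**Step 3: a scalar inequality.** We show that
$$h(\tilde r)\le\lambda(1-\lambda)(V-1).\tag{8}$$
Both sides vanish if $\lambda=1$, so assume $\lambda<1$. Let $s'=\|U^{-1}-(1+w)I\|_\tau$. Then
$$w=-\langle U-I,\,U^{-1}-(1+w)I\rangle\le ss'.$$
Two applications of Cauchy–Schwarz in $\mathbb R^2$ give
$$V=\sqrt{1+s^2}\sqrt{(1+w)^2+s'^2}\ge1+w+ss'\ge1+2w,$$
$$V\ge\sqrt{1+s^2}\sqrt{1+w(w+2)}\ge1+s\sqrt{w(w+2)}.$$
Put $y=\lambda(V-1)/w$. The first line gives $y\ge2\lambda$. The second, together with $\tilde r\le w$, gives $(V-1)/(\lambda s^2(\tilde r+2))\ge1/y$. Using $1/y\ge1-y/4$ and $3+\lambda^2\ge2(1+\lambda)$, we obtain
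$$\frac{\lambda(1-\lambda)(V-1)}{h(\tilde r)}\ge\frac y{1+\lambda}+\frac{1-\lambda}y\ge1-\lambda+\frac{3+\lambda^2}{4(1+\lambda)}\,y\ge1-\lambda+\frac y2\ge1 .$$
This proves (8). Inserting it in (7) gives
$$V'^2\le1+\lambda^2(V^2-1)+2\lambda(1-\lambda)(V-1)=\big(1+\lambda(V-1)\big)^2,$$
which is the claimed inequality.

**Sharpness.** Equip $\mathbb R^2$ with the weights $(\lambda,1)/(1+\lambda)$, and let
$$\Phi(u_1,u_2)=(u_2,\ \lambda u_1+(1-\lambda)u_2).$$
This map is self-adjoint and bistochastic, with eigenvalues $1$ and $-\lambda$. If $U=(M,1)$, then $\Phi(U)^{-1}$ is proportional to $(1+\lambda(M-1),1)$. Since $\Delta((M,1))\sim M\sqrt\lambda/(1+\lambda)$ as $M\to\infty$, the ratio $\Delta(\Phi(U))/\Delta(U)$ tends to $\lambda$. ∎

### S2. Proofs of Propositions 2 and 3

**Proposition 2.** Rescale $U\succ0$ so that $\|U\|_\tau=\|U^{-1}\|_\tau$. Then $\|U-U^{-1}\|_\tau^2=2\Delta(U)$. Since $|\log u|\le|u-u^{-1}|/2$, we get
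$$\operatorname{err}(U)^2\le N(\mathcal E)\|\log U\|_\tau^2\le\tfrac12N(\mathcal E)\Delta(U).$$
Proposition 1, applied to $\Phi$ and $\Phi^*$, gives $\Delta(W_t)\le\lambda\Delta(U_t)$ and $\Delta(U_{t+1})\le\lambda\Delta(W_t)$. The two bounds follow from $\Delta(U_0)\le\kappa(U_0)$.

If $\lambda<1$, every whitened fixed point satisfies $\Delta(U)\le\lambda^2\Delta(U)$. It is therefore a multiple of $I$.

If $\lambda=1$, there is a traceless $H\ne0$ with $\Phi^*\Phi(H)=H$. Scale it so that $U=I+H\succ0$, and let $U'=\Phi^*(\Phi(U)^{-1})^{-1}$. By (4), $U'\preceq\Phi^*\Phi(U)=U$, so $U'^{-1}-U^{-1}\succeq0$. On the other hand,
$$\langle U,U'^{-1}-U^{-1}\rangle=\langle\Phi(U),\Phi(U)^{-1}\rangle-1=0 .$$
Hence $U'=U$, and $U$ is a fixed point that is not a multiple of $I$. ∎

**Proposition 3.** The map $H\mapsto P^{1/2}HP^{1/2}$ has norm at most $\|P\|$ for $\|\cdot\|_\tau$. Thus $\lambda=\sigma_2(\Phi)\le\|\widehat P\|\,\|\widehat Q\|\,\sigma_2(\Psi)$. By positivity,
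$$1=\langle\widehat Q,\Psi(\widehat P)\rangle\ge\frac{\tau(\Psi(I))}{\|\widehat P^{-1}\|\,\|\widehat Q^{-1}\|}.$$
Together these give the first claim. The second follows from
$$\|\widehat P^{-1}\|^{-1}\Psi(I)\preceq\widehat Q^{-1}\preceq\|\widehat P\|\,\Psi(I).\qquad∎$$

### S3. Proof of Proposition 4

The algorithm is affine equivariant and does not depend on the lengths of the samples. We may therefore assume that the $x_i$ are uniform on the sphere of radius $\sqrt p$, with $\kappa(P_0)=\kappa$ and $\operatorname{tr}P_0=p$. Then $\Psi(I)=I$. We use two published results.

- **[6, Theorem 1.1].** If $\varepsilon$ is at most a small constant and $n\ge Cp/\varepsilon^2$, then with probability at least $1-e^{-c\varepsilon^2n}$ the estimator exists and, suitably scaled, satisfies $\|\widehat P-I\|\le\varepsilon$.
- **[18, Theorem 1].** Let $Y_1,\dots,Y_M\in\mathbb R^d$ be independent, with $M\ge d$. Suppose that their lengths are at most $K\sqrt d$ and that their marginals in unit directions have sub-exponential norm at most $K$, where $K\ge1$. With probability at least $1-2e^{-c\sqrt d}$,
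$$\Big\|\frac1M\sum_i\big(Y_iY_i^\top-\mathbb EY_iY_i^\top\big)\Big\|\le CK^2\sqrt{d/M}.$$

By the first result and Proposition 3, we have $\kappa(\widehat Q)\le\kappa(\widehat P)\le2$ with probability at least $1-e^{-cn}$.

**Upper bound on $\lambda$.** View $Y_i=x_ix_i^\top-I$ as a vector in the space of traceless symmetric matrices, with the Frobenius norm. This space has dimension $d=p(p+1)/2-1$, and $\|Y_i\|_F^2=p^2-p\le2d$.

Let $H$ be traceless with $\|H\|_F=1$. For a standard Gaussian vector $\xi$, the variable $\xi^\top H\xi$ has sub-exponential norm at most $C$. Its conditional expectation given the direction of $\xi$ has the law of $x_i^\top Hx_i=\operatorname{tr}(Y_iH)$. By Jensen's inequality, the latter satisfies the same bound.

Apply the second result with $M=\max\{n,d\}$, adding independent copies if necessary. With probability at least $1-2e^{-cp}$, every traceless $H$ satisfies $\sum_{i\le n}(x_i^\top Hx_i)^2\le C(n+p^2)\|H\|_F^2$. Equivalently,
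$$\|\Psi(H)\|_\tau^2\le C(1/p+p/n)\,\|H\|_\tau^2 .$$
The traceless matrices form a hyperplane, so this bounds $\sigma_2(\Psi)^2$. Proposition 3 gives $\lambda^2\le\theta$, and Proposition 2 gives uniqueness.

**Lower bound on $\lambda$.** Let $u_i$ be the unit vector in the direction of $\widehat P^{1/2}x_i$. The matrix of $\Phi\Phi^*$ has entries $\frac pn(u_i^\top u_j)^2$. Its trace is $p$, its largest eigenvalue is $1$, and its rank is at most $\min\{n,d+1\}$. Hence $\lambda^2\ge(p-1)/\min\{n-1,d\}$, which is the stated bound.

**The first iteration.** We have $1\le\|P_0\|\le p$. Let $v$ be a unit top eigenvector of $P_0$. Then
$$(v^\top x_i)^2/p\le\Psi(P_0)_i\le p .$$
The vector $v$ is deterministic, and $v^\top x_i$ has a density bounded by a universal constant since $p\ge3$. With probability at least $1-C/n$, we thus have $|v^\top x_i|\ge n^{-2}$ for every $i$.

On this event $\kappa(Q_0)\le p^2n^4\le n^6$, so $\kappa(U_1)\le\kappa(W_0)\le2n^6$. We also have $\kappa(U_1)\le\kappa(U_0)\le2\kappa$. Proposition 2, started from $P_1$, concludes the proof. ∎

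### S4. Proofs of Propositions 5 and 6

**Proposition 5.** By equivariance, assume that $X_i=Z_i$ and $\kappa(P_0)=\kappa$. When $nq\ge Cp$, the following facts hold simultaneously with probability at least $1-Ce^{-cp}$.

- **[8, Theorem 1, with $k=2$ and $t=1$].** The MLE exists uniquely, and its larger factor, suitably scaled, satisfies $\|\log\widehat P\|\le C\sqrt{p/(nq)}$.
- **Pisier's bound, in the form of [7, Theorem C.1 of the supplement]** (restated in [8, (3.8)]). Every traceless $H$ satisfies $\|\sum_iZ_i^\top HZ_i\|_F\le C\sqrt n\,(p+q)\|H\|_F$.
- The eigenvalues of $\Psi(I)$ lie in $[1/2,2]$. This is the standard bound for the sample covariance of $np\ge Cq$ standard Gaussian vectors in $\mathbb R^q$.

If the constant in $\theta$ is large enough, the first fact gives $\kappa(\widehat P)\le2$. The third fact and Proposition 3 then give $\kappa(\widehat Q)\le8$. The second fact gives
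$$\sigma_2(\Psi)\le\frac1{np}\sqrt{\frac pq}\;C\sqrt n\,(p+q)\le2C\sqrt{\frac p{nq}}.$$
Proposition 3 yields $\lambda^2\le\theta$. Since $\kappa(U_0)\le2\kappa$ and $q\le p$, Proposition 2 concludes the proof. ∎

**Proposition 6.** Let $u$ be a unit top eigenvector of $U_t$. Then $U_t\succeq\|U_t\|uu^\top$, and therefore
$$\|U_t\|\;W_t^{1/2}\Phi(uu^\top)W_t^{1/2}\preceq I .$$
The left-hand side has rank at most $n$, hence trace at most $n$. It follows that
$$u^\top U_{t+1}^{-1}u=\frac pq\operatorname{tr}\big(W_t\Phi(uu^\top)\big)\le\frac{np}{q\,\|U_t\|}.$$
Thus $\|U_{t+1}\|\ge\frac q{np}\|U_t\|$. By symmetry, $\|W_{t+1}\|\ge\frac p{nq}\|W_t\|$.

For a unit vector $e\in\mathbb R^q$, the matrix $\Phi^*(ee^\top)$ has trace $p/q$ and rank at most $n$. Taking a top eigenvector of $W_t$ gives $\|U_{t+1}^{-1}\|\ge\frac p{nq}\|W_t\|$. Combining the three inequalities,
$$\kappa(U_t)\ge n^{-2t}\|U_0\|\,\|W_0\|\qquad(t\ge1).$$

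Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $U_0$. Then $U_0$ is at most $\mu_2I$ plus a positive semidefinite matrix of rank one. Hence $\Phi(U_0)$ is at most $\mu_2I$ plus a matrix of rank at most $n<q$, and $\|W_0\|\ge1/\mu_2$.

In the coordinates of the preceding proof, $P_0$ has eigenvalues $\kappa,1,\dots,1$ and $\kappa(\widehat P)\le2$. Therefore $\mu_1/\mu_2\ge\kappa/2$. This proves the claim, including for $t=0$. ∎

### S5. Proof of Proposition 7

By equivariance, assume that the data are standard Gaussian. In this proof, $K_1,K_2,\dots\ge1$ depend only on $k$.

**Step 0: a uniform estimate.** With probability at least $1-e^{-p_1p_2}$, for every $a$ and all symmetric $H_b$,
$$\Big\|\Psi_a(H)-\prod_{b\ne a}\tau(H_b)\,I\Big\|\le\eta\prod_{b\ne a}\|H_b\|,\qquad\eta=K_1\sqrt{\frac{p_1^2p_2}{nD}}.\tag{9}$$

To see this, fix a unit vector $v$ and matrices with $\|H_b\|\le1$. Let $M=nD/p_a$. Then
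$$v^\top\Psi_a(H)v=\frac1M\,\xi^\top\Big(I_n\otimes\bigotimes_{b\ne a}H_b\Big)\xi$$
for a standard Gaussian $\xi\in\mathbb R^M$. Its mean is $\prod_{b\ne a}\tau(H_b)$. By Bernstein's inequality, a deviation larger than $\eta/4\le1$ has probability at most $2e^{-cM\eta^2}$.

Take a $1/4$-net for $v$, and a $1/(2k)$-net of the operator-norm unit ball for each $H_b$. By multilinearity, the supremum of the deviation is at most four times its maximum over the nets. The product net has log-cardinality
$$O_k\Big(p_a+\sum_{b\ne a}p_b^2\Big)=O_k(p_1^2p_2/p_a).$$
Since $M\eta^2=K_1^2p_1^2p_2/p_a$ and $p_a\le p_1$, a union bound proves (9) for $K_1$ large enough.

The rest of the proof is deterministic. Taking $C_k$ large makes $\eta$ as small as needed. Steps 1 to 3 only require $\eta\le\frac12(2k)^{1-k}$, and their constants do not depend on $\eta$.

Rescaling a factor only rescales later iterates, so we normalize every factor to determinant one. Let
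$$\rho(P)=\frac1{nD}\sum_iX_i^\top(P_1\otimes\dots\otimes P_k)X_i=\tau(P_a\Psi_a(P)),\qquad f=\log\rho .$$
Up to an increasing affine transformation, $f$ is the negative log-likelihood minimized over the overall scale. Updating mode $a$ gives the new value $f'=\tau(\log\Psi_a(P))$ and the new factor $P_a'=e^{f'}\Psi_a(P)^{-1}$. Moreover,
$$f-f'=-\tau(\log T)\ge0,\qquad T=P_a^{1/2}\Psi_a(P)P_a^{1/2}/\rho(P),\quad\tau(T)=1.\tag{10}$$
Let $f_t$ be the value after $t$ sweeps. By (9), $f_0\le1+\log\kappa$.

**Step 1: a lower bound on $\Psi_a$.** Let $\varepsilon=1/(2k)$ and $x=\max_b\log\tau(P_b)\ge0$. Let $m_b$ be the $\lceil\varepsilon p_b\rceil$-th largest eigenvalue of $P_b$. The fraction $\varepsilon'$ of eigenvalues strictly above $m_b$ is less than $\varepsilon$. If $m_b<1$, concavity of the logarithm gives
$$0=\tau(\log P_b)\le(1-\varepsilon')\log m_b+\varepsilon'\log(e^x/\varepsilon')\le(1-\varepsilon)\log m_b+\varepsilon x+1/e,$$
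where the term containing $1/\varepsilon'$ is read as zero if $\varepsilon'=0$. In all cases, $\log m_b\ge-1-x/(2k-1)$.

We have $P_b\succeq m_b\Pi_b$ for a projection $\Pi_b$ with $\tau(\Pi_b)\ge\varepsilon$. Positivity and (9) then give, for every $a$,
$$\Psi_a(P)\succeq(\varepsilon^{k-1}-\eta)\prod_{b\ne a}m_b\;I\succeq K_2^{-1}e^{-x/2}I .$$
Choose $a$ with $\tau(P_a)=e^x$ and pair this inequality with $P_a$. This gives $e^{f(P)}\ge K_2^{-1}e^{x/2}$. Substituting back,
$$\Psi_a(P)\succeq K_2^{-2}e^{-f(P)}I\qquad\text{for every }a.\tag{11}$$

**Step 2: condition numbers along the trajectory.** By (10) and (11), every factor computed after sweep $t$ has norm at most $K_2^2e^{2f_t}$. During sweep $t+2$, this applies to all current factors. Then (9) gives $\|\Psi_a(P)\|\le2(K_2^2e^{2f_t})^{k-1}$. Together with (11), this yields
$$\max_a\log\kappa(P_{a,t+2})\le(2k-1)f_t+K_3.\tag{12}$$

**Step 3: constant decrease.** We combine (12) with the usual descent estimate for scaling algorithms [19] and with geodesic convexity [20]. Both are derived below in the form needed.

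Let $P$ be the iterate after sweep $t+2$, and let $\Lambda=f_{t+2}-f_{t+3}$. Stack the data into $X\in\mathbb R^D\otimes\mathbb R^n$, and write $H^{(a)}$ for the action of $H$ on mode $a$. For a unit vector $y$ of this space, define the symmetric matrix $T_a(y)$ by $\tau(T_a(y)H)=y^\top H^{(a)}y$. Let $y_0$ be the unit vector in the direction of $(\bigotimes_aP_a^{1/2})X$, and set
$$y_a=\big(T_a(y_{a-1})^{-1/2}\big)^{(a)}y_{a-1},\qquad a=1,\dots,k.$$
Each $y_a$ is a unit vector with $T_a(y_a)=I$.

These vectors describe sweep $t+3$. Indeed, suppose that $y_{a-1}\propto(\bigotimes_bg_b)X$, with each $g_b^\top g_b$ proportional to the current factor. Then $T=T_a(y_{a-1})$ is proportional to $g_a\Psi_ag_a^\top$. Hence $g_a^\top T^{-1}g_a\propto\Psi_a^{-1}$, and $T$ has the same spectrum as the matrix in (10).

Using $\sqrt u\ge1+\frac12\log u$, we get, in Euclidean norm,
$$|y_a-y_{a-1}|^2=2-2\tau(T^{1/2})\le-\tau(\log T).$$
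The right-hand sides sum to $\Lambda$ over the sweep. Thus $|y_a-y_0|\le\sqrt{k\Lambda}$ for every $a$.

The matrix $L_a=\log P_a$ is traceless, so $y_a^\top L_a^{(a)}y_a=0$ and $\|L_a\|\le\log\kappa(P_a)$. Consequently,
$$y_0^\top L_a^{(a)}y_0\le2\sqrt{k\Lambda}\,\log\kappa(P_a).$$
By Jensen's inequality,
$$\frac{\rho(I)}{\rho(P)}=y_0^\top\exp\Big(-\sum_aL_a^{(a)}\Big)y_0\ge\exp\Big(-\sum_ay_0^\top L_a^{(a)}y_0\Big).$$
Since $\log\rho(I)\le1$, inequality (12) gives
$$f_{t+2}-1\le2k\sqrt{k\Lambda}\,\big((2k-1)f_t+K_3\big).\tag{13}$$

Suppose that $f_{t+3}\ge2$. If $f_t\le f_{t+2}+1$, then (13) forces $\Lambda\ge1/K_4$. Otherwise, $f_t-f_{t+3}\ge1$. In both cases, three sweeps decrease $f$ by at least $1/K_4$.

It follows that $f\le2$ after $O_k(1+\log\kappa)$ sweeps. By (12), two sweeps later every factor has condition number at most some $K_5\ge2$.

**Step 4: contraction.** We now normalize the factors by $\tau(P_a)=1$, so that $\|P_a\|\le K_5$. An update reads $P_a\leftarrow J(\Psi_a(P))$, where $J(S)=S^{-1}/\tau(S^{-1})$. The map $J$ fixes $I$ and is $24$-Lipschitz in operator norm on $\{\|S-I\|\le1/2\}$. Let
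$$\mathcal B=\{P:\ \tau(P_a)=1,\ \|P_a-I\|\le1/2\ \text{ for all }a\}.$$
If $\eta K_5^{k-1}\le1/48$, then (9) shows that the next sweep ends in $\mathcal B$, and that every update preserves $\mathcal B$.

For $P,P'\in\mathcal B$, the differences $P_b-P_b'$ are traceless. Telescoping over the factors and using (9),
$$\|J(\Psi_a(P))-J(\Psi_a(P'))\|\le24k\,2^k\eta\,\max_b\|P_b-P_b'\|.$$
For $C_k$ large, the coefficient is at most $\sqrt\theta<1$. A sweep is therefore a $\sqrt\theta$-contraction of $\mathcal B$, which has diameter at most one. Let $\widehat P$ be its fixed point. After $j$ further sweeps, $\|P_a-\widehat P_a\|\le\theta^{j/2}$.

The eigenvalues of $\widehat P_a^{-1/2}P_a\widehat P_a^{-1/2}$ then lie in $[1/3,3]$ and within $2\theta^{j/2}$ of $1$. Their logarithms are at most $6\theta^{j/2}$ in absolute value, which gives the stated error bound.

It remains to identify $\widehat P$, for which we return to determinant one. A sweep changes each factor once, so every single update fixes $\widehat P$. Its associated unit vector $\hat y$ thus satisfies $T_a(\hat y)=I$ for all $a$. For any $P$, the matrices $L_a=\log(\widehat P_a^{-1/2}P_a\widehat P_a^{-1/2})$ are traceless, and Jensen's inequality gives
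$$\frac{\rho(P)}{\rho(\widehat P)}=\hat y^\top\exp\Big(\sum_aL_a^{(a)}\Big)\hat y\ge1 .$$
Hence $\widehat P$ minimizes $f$. By (10), any minimizer is fixed by the algorithm. Since every trajectory converges to $\widehat P$, the minimizer is unique. The overall scale of the MLE is then uniquely determined. ∎

### S6. Proofs of Propositions 8 and 9

**Proposition 8.** Define $\Psi:\mathcal S_p\to\mathcal S_q$ by $\Psi(P)=\frac qs\sum_iA_i^\top PA_i$. Then $\Psi^*(Q)=\frac ps\sum_iA_iQA_i^\top$ and $\tau(\Psi(I))=1$. Restricting a map to symmetric matrices does not increase its singular values. Assumption 1 therefore gives
$$\sigma_2(\Psi)\le\frac qs\sqrt{\frac pq}\cdot\frac{(1-\gamma)s}{\sqrt{pq}}=1-\gamma .$$

By [9, Theorem 1.7], under Assumption 1 there are $L$ and $R$ such that $(LA_iR)_i$ is exactly doubly balanced and
$$\kappa(L),\ \kappa(R)\le1+O\big(\gamma^{-1}\varepsilon\log p\big).$$
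Suitable multiples of $L^\top L$ and $RR^\top$ form a solution $(\widehat P,\widehat Q)$. If the constant in Assumption 1 is large enough, $\kappa(\widehat P)\kappa(\widehat Q)\le1+\gamma/2$. Proposition 3 gives $\lambda\le1-\gamma/2$. Starting from $P_0=I$, we have $\kappa(U_0)\le2$, so Proposition 2 gives
$$\operatorname{err}(U_t)\le\sqrt p\,(1-\gamma/2)^t .$$

Up to orthogonal factors and a scalar, which do not affect balancedness, the algorithm produces the tuples $B_i=P_t^{1/2}A_iQ_t^{1/2}$. They satisfy
$$\frac qs\sum_iB_i^\top B_i=I,\qquad\frac ps\sum_iB_iB_i^\top=P_t^{1/2}P_{t+1}^{-1}P_t^{1/2}.$$
The last matrix has mean eigenvalue one. Its condition number is at most $\kappa(U_t)\kappa(U_{t+1})\le e^{4\operatorname{err}(U_t)}$. The tuple is thus $\delta$-nearly doubly balanced once $\operatorname{err}(U_t)\le\delta/8$, which takes $O(\gamma^{-1}\log(p/\delta))$ iterations. ∎

**Proposition 9.** Take $\mathcal E_0=\mathcal S_p\oplus\mathbb R$ and $\mathcal E_1=\mathbb R^n$, with
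$$\tau(P,u)=\frac{m\operatorname{tr}P+\nu u}{mp+\nu},\qquad\Psi(P,u)_i=\frac{\operatorname{tr}(PS_i)+\nu u}{mp+\nu}.$$
Then $N(\mathcal E_0)=(mp+\nu)/\min\{m,\nu\}$ and
$$\Psi^*(Q)=\Big(\frac1{nm}\sum_iQ_iS_i,\ \frac1n\sum_iQ_i\Big).$$
The existence of $\widehat G$ ensures that $\Psi^*(I)\succ0$. Setting $G=uP^{-1}$, we have $\Psi(P,u)_i^{-1}=w_i(G)/u$, so (1) becomes (3).

Multiply (2) by $\widehat G^{-1}$ and take traces. This gives $nmp=n(\nu+mp)-\nu\sum_iw_i(\widehat G)$, that is, $\sum_iw_i(\widehat G)=n$. Hence $(\widehat G^{-1},1)$, together with the weights $w_i(\widehat G)$, is a solution in the sense of Definition 1.

Conversely, any such solution, rescaled so that $u=1$, yields a solution of (2). It is therefore unique up to scale, and $\lambda<1$ by Proposition 2.

Finally, $U_t$ is proportional to $(\widehat G^{1/2}G_t^{-1}\widehat G^{1/2},1)$. It follows that $\kappa(U_0)\le e^{2d_0}$ and $d_t\le\log\kappa(U_t)\le2\operatorname{err}(U_t)$. Proposition 2 gives the stated bound. ∎
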